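# Breaking the Spells: A Size Dichotomy for Translating Branched Declare into Sound Free-Choice Workflow Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Declarative process specifications are commonly held to be more compact than imperative models. Barbaro et al. showed that every safe and sound Workflow net, read over its transitions, has a linear-size branched Declare specification built from three templates. We study the cost of the opposite translation, up to trace equivalence, when the net may use concurrency, duplicate labels and silent transitions. We make three contributions.
(1) For every finite repertoire of branched LTL$_f$ or regular templates, we determine the worst-case size of a sound *free-choice* net for a satisfiable specification with $n$ activities and $n$ constraints. It is polynomial if all templates satisfy a decidable locality condition, and $2^{\Theta(n)}$ otherwise. The result is unconditional.
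(2) We show that the exponential bound persists without branching for seven standard templates.
(3) Without free choice, a safe and sound net with $O(n^2)$ nodes always exists, but it relies on silent steps. Unless PSPACE ⊆ NP/poly, polynomial size cannot always be combined with polynomially short silent stretches, already for the three templates of Barbaro et al.

**Keywords:** Process modeling, Free-choice Petri nets, Declare, Succinctness

## 1 Introduction

A process can be described imperatively, by a graph that says which steps are available in each state, or declaratively, by rules that every execution has to respect. Workflow nets [1] and BPMN represent the first approach, and Declare [16] the second. The usual argument for rules is compactness: a few of them are said to replace a large and tangled diagram. This is a claim about the size of translations, and it can be examined in both directions.

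Barbaro, Varricchione, Montali and Di Ciccio [3] treated one direction. They turn a safe and sound Workflow net into an equivalent specification over its transitions, with one constraint per place. They need only three templates, their "spells". The templates are *branched*, meaning that a parameter stands for a set of activities.

The opposite direction is older but less well understood. Prescher et al. [17] pass through the product of the constraint automata, which can be exponentially large. This does not show that a large net is necessary, since concurrency lets a small net have exponentially many states. To our knowledge, it was not known which templates force a blow-up once concurrency, duplicate labels and silent transitions are all allowed.

The goal of this work is to answer that question for every branched repertoire. Our main target is the class of sound free-choice nets, which corresponds to BPMN control flow with exclusive and parallel gateways [14]. We prove that there are only two cases. If every template is *local*, a polynomial-size net exists and needs no concurrency. If a single template is not local, the product automaton is optimal in the worst case, up to a constant in the exponent. Two of the three spells are non-local, and so is most of the Declare catalogue.

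We also locate the source of the blow-up. Dropping either free choice or soundness makes a quadratic translation possible. If soundness is kept, the cost moves from the size of the net to the number of silent steps, unless the polynomial hierarchy collapses.

Section 2 fixes the definitions. Section 3 gives the algorithm for local templates and proves the dichotomy. Section 4 applies it to Declare and considers nets without free choice. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

### 2.1 Declarative specifications

**Definition 1 (Template, constraint, specification).** A *template* is a regular language $K$ over a finite alphabet $\Gamma$ of *colours*. A *repertoire* is a finite set of templates. A *constraint* over a finite set $\Sigma$ of activities is a pair $(K,\kappa)$ with $\kappa:\Sigma\to\Gamma$. A trace $w\in\Sigma^*$ satisfies it if $\kappa(w)\in K$. A *specification* $D$ consists of $\Sigma$ and finitely many constraints. Its language $L(D)$ is the set of *model traces*, which satisfy all of them.

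An LTL$_f$ formula defines a regular language [10], and hence a template whose colours are the sets of its parameters. In branched Declare, $\kappa(a)$ is the set of parameters whose interpretation contains $a$. We allow empty interpretations. In *unbranched* Declare, each parameter is interpreted as one activity.

For example, the three templates of [3] are the following.

| Template | Meaning |
|---|---|
| AtMostOne$(x)$ | At most one event is in $x$. |
| End$(x)$ | The last event is in $x$. |
| AltPrec$(y,x)$ | Each event in $x$ has an earlier event in $y$, with no event in $x$ strictly between them. |

The repertoire is always fixed, and constants may depend on it. For each template $K$, fix a morphism $\eta$ from $\Gamma^*$ to a finite monoid $S$ such that membership in $K$ depends only on the image under $\eta$.

The sets $S_j=\eta(\Gamma^j)$ satisfy $S_{j+1}=S_jS_1$, so they are ultimately periodic. Choose $\rho\ge1$ such that, for all templates in the repertoire,
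$$S_{j+\rho}=S_j\qquad\text{whenever }j\ge\rho. \tag{1}$$
We write $[j]$ for the class of $j$ when $j$ and $j+\rho$ are identified for all $j\ge\rho$. There are $2\rho$ classes, $[0]=\{0\}$, and $[j]$ determines $[j+1]$.

### 2.2 Workflow nets

We use Petri nets with arc weights one and the usual firing rule. Markings are multisets of places, and $M\xrightarrow{\sigma}M'$ means that firing $\sigma$ leads from $M$ to $M'$. In that case also $M+R\xrightarrow{\sigma}M'+R$ for every $R$. A marking is *dead* if it enables no transition.

**Definition 2 (Workflow net).** A *Workflow net* $W$ is a Petri net with places $P$ and transitions $T$, a source place $p_{\rm in}$ and a distinct sink place $p_{\rm out}$, such that every node lies on a path from $p_{\rm in}$ to $p_{\rm out}$. Each transition is labelled with an activity or is *silent*, and labels may repeat. The *size* of $W$ is $|W|=|P|+|T|$.

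A *run* is a firing sequence from the marking $p_{\rm in}$ to the marking $p_{\rm out}$. Its *label* is the word of its activities. The set of labels of runs is $L(W)$, and $W$ is *equivalent* to $D$ if $L(W)=L(D)$. "Reachable" means reachable from $p_{\rm in}$ unless stated otherwise.

**Definition 3 (Soundness, safety, free choice).** The net $W$ is *sound* if:

- from every reachable marking, the marking $p_{\rm out}$ can be reached;
- no other reachable marking has a token on $p_{\rm out}$;
- every transition is enabled at some reachable marking.

It is *safe* if no reachable marking has two tokens on one place. It is *free-choice* if the presets of any two transitions are equal or disjoint.

For example, take a trimmed finite automaton with a non-empty language, and attach a fresh initial and a fresh final state by silent edges. Reading states as places and edges as transitions gives a sound free-choice net with a single token. A sound net always has a run, so only satisfiable specifications can be translated.

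## 3 Synthesis of free-choice Workflow nets from specifications

The dividing line is whether a template can relate two distant parts of a trace, when both are far from its ends.

**Definition 4 (Local template).** Let $k\ge1$. A template $K$ is *$k$-local* if
$$f\,u\,g\,v\,h\in K\ \text{ and }\ f\,u'\,g\,v'\,h\in K\quad\Longrightarrow\quad f\,u\,g\,v'\,h\in K$$
whenever $|f|=|g|=|h|=k$, $|u|=|u'|$ and $|v|=|v'|$. It is *local* if it is $k$-local for some $k$.

A $k$-local template is $k'$-local for all $k'\ge k$. The template End is 1-local, and so is "if the last event is in $x$, then no event is in $y$". AtMostOne is not local: let $u$ and $v'$ be single events in $x$, and let all other events be outside $x$.

**Theorem 1 (Dichotomy).** *Fix a repertoire. Let $s(n)$ be the least number such that every satisfiable specification over it, with at most $n$ activities and at most $n$ constraints, has an equivalent sound free-choice Workflow net of size at most $s(n)$.*

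*(i) If all templates are local, then $s(n)=n^{O(1)}$, and such a net can be computed in polynomial time.*

*(ii) Otherwise, $s(n)=2^{\Theta(n)}$.*

*It is decidable which case holds.*

Section 3.1 proves (i). Sections 3.2 to 3.4 prove the rest.

### 3.1 Local templates

Algorithm 1 builds an automaton that remembers the beginning of the trace, guesses its end, and checks one short factor at a time.

**Algorithm 1.** *Input:* a satisfiable specification $D$ over $k$-local templates. *Output:* a Workflow net.

1. Call a tuple $(f,z,h,[i],[j])$, with $f,h\in\Sigma^k$ and $z\in\Sigma^{k+1}$, *admissible* if for every constraint $(K,\kappa)$ the set $\kappa(f)\,\Gamma^i\,\kappa(z)\,\Gamma^j\,\kappa(h)$ meets $K$. By (1), this is well defined.
2. Create the states $(f,g,h,[i],[j])$ with $f,g,h\in\Sigma^k$. For each admissible $(f,ga,h,[i],[j])$, add an $a$-edge from $(f,g,h,[i],[j+1])$ to $(f,g',h,[i+1],[j])$. Here $g'$ is $ga$ without its first letter.
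3. Add an initial state, with a path reading $fg$ to each state $(f,g,h,[0],[j])$. Add a final state, with a path reading $h$ from each state $(f,g,h,[i],[0])$ with $i>0$.
4. Add a path from the initial to the final state for each model trace of length at most $3k$, using a silent edge for the empty trace.
5. Trim the automaton and read it as a net.

**Proposition 1.** *Algorithm 1 returns a sound free-choice net equivalent to $D$.*

*Proof.* Let $K$ be $k$-local, and consider a colour word $fmh$ with $|f|=|h|=k$ and $|m|>k$. We claim that $fmh\in K$ if and only if $K$ meets $f\,\Gamma^{|m_1|}z\,\Gamma^{|m_2|}h$ for every factorization $m=m_1zm_2$ with $|z|=k+1$.

The condition is clearly necessary. For the converse, we show that every prefix $m'$ of $m$ with $|m'|>k$ has an extension $fm'vh\in K$ with $|m'v|=|m|$. For $|m'|=k+1$, this is the condition with $m_1$ empty.

For the induction step, write $m'=ug$ with $|g|=k$, and let $a$ be the next letter of $m$. The condition for $z=ga$ gives $fu'g\,av'h\in K$ with $|u'|=|u|$ and $|av'|=|v|$. Locality then gives $fug\,av'h\in K$. The case $m'=m$ proves the claim.

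On an accepting path through the states of step 2, the class $[i]$ counts the edges of step 2 already taken, and $[j]$ counts those still to come. This follows by forward and backward induction from $[0]$. So a trace longer than $3k$ is accepted exactly when its colouring satisfies the condition of the claim for every constraint. Step 4 handles shorter traces. The net comes from a trimmed automaton, so it is sound and free-choice. ∎

**Space and time complexity.** The net has $O(|\Sigma|^{3k+1})$ nodes, whatever the number of constraints. Testing a tuple takes one lookup in a fixed table per constraint, so the algorithm runs in polynomial time.

### 3.2 Exchangeable parts of a run

Let $W$ be a sound free-choice net. We show that, after reordering, every run has a large factor that can be exchanged with any other factor of the same type, and that there are few types. The underlying structure is due to Esparza, Muscholl and Walukiewicz [13] and van der Aalst [2]. We give direct proofs in the form we need.

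A *cluster* is the preset of a transition, also viewed as a marking. The clusters partition $P\setminus\{p_{\rm out}\}$.

**Lemma 1.**

*(i) The clusters can be given distinct positive ranks so that each cluster has a transition, its* exit*, whose output places all have smaller rank. Here a place has the rank of its cluster, and $p_{\rm out}$ has rank 0.*

*(ii) $W$ is safe.*

*(iii) From each cluster $c$, exactly one dead marking $\mathrm{out}(c)$ can be reached. Its places have smaller rank than $c$.*

*Proof.* (i) Rank the clusters one at a time, always choosing one that has a transition whose output places are all ranked. Suppose this gets stuck. Then every transition that consumes from an unranked place also produces on one. Some reachable marking has a token on an unranked place, and so do all its successors. This contradicts soundness.

An exit replaces tokens by tokens of smaller rank, so every sequence of exits is finite. A maximal one ends in a dead marking. If it starts at a reachable marking, it therefore ends at $p_{\rm out}$.

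(ii) Suppose not. Let $p$ have least rank among the places that can hold two tokens. Then $p\ne p_{\rm out}$, so $p$ lies in a cluster $c$. From a reachable marking with two tokens on $p$, fire exits of clusters ranked above $c$ for as long as possible.

No later exit adds a token to $c$. Yet further exits empty $p$, so every place of $c$ already holds two tokens. Firing the exit of $c$ twice puts two tokens on a place of smaller rank, a contradiction.

(iii) Firing exits from $c$ gives a dead marking whose places have smaller rank. Since $c+R$ is reachable for some $R$, uniqueness follows from this claim:

> If $R+A$ and $R+A'$ are reachable, and $A$ and $A'$ are dead, then $A=A'$.

By (ii), all these markings are sets. Moving common tokens into $R$, we may assume that $A\cap A'=\emptyset$. Firing exits from $R$ alone, we may also assume that $R$ is dead. If both $R+A$ and $R+A'$ are dead, both equal $p_{\rm out}$, and we are done.

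Otherwise, let $c'$ be the highest-ranked cluster enabled in either marking, say in $R+A$. As $R$ and $A$ are dead, $c'$ has a place in $R$ and a place in $A$. The latter is unmarked in $R+A'$. So in $R+A'$ the cluster $c'$ is partly marked, and all enabled clusters have smaller rank. Exits fired from $R+A'$ never touch $c'$, and hence cannot lead to the marking $p_{\rm out}$. This is a contradiction. ∎

For firing sequences from a given marking, write $\sigma\sim\sigma'$ if they are linked by swaps of adjacent transitions, with all intermediate sequences firable from that marking.

**Lemma 2.** *Let $M\xrightarrow{\sigma}M'$ with $M'$ dead, and let $M$ cover a cluster $c$. Then $\sigma\sim\beta\sigma'$ for some $\beta$ and $\sigma'$ with $c\xrightarrow{\beta}\mathrm{out}(c)$.*

*Proof.* Suppose $\sigma\sim\beta\sigma'$ and $c\xrightarrow{\beta}A$, starting with $\beta$ empty. If $A$ is dead, then $A=\mathrm{out}(c)$.

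Otherwise $A$ covers a cluster $c'$. As $M'$ is dead, $\sigma'$ contains a transition with preset $c'$. Let $t$ be the first one. The transitions before it in $\sigma'$ have presets disjoint from $c'$, and $c'$ stays marked while they fire. So $t$ can be swapped to the front of $\sigma'$ and appended to $\beta$. This shortens $\sigma'$, so the procedure ends. ∎

**Lemma 3.** *There is a set of at most $|W|^2$ pairs of markings, called* types*, with the following property. Let $\sigma$ be a run in which the transitions of a set $T_0$ occur $n\ge3$ times in total. Then there are a run $\alpha\beta\gamma\sim\sigma$ and a type $(M,M')$ such that:*

- *the marking after $\alpha$ covers $M$, and $M\xrightarrow{\beta}M'$;*
- *$\beta$ contains more than $n/3$ and at most $2n/3$ of these occurrences.*

*Proof.* For a transition $t$, let $H_{t,0}$ be its postset. While $H_{t,j-1}$ is not dead, let $c_{t,j}$ be its highest-ranked enabled cluster, and put
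$$H_{t,j}=H_{t,j-1}-c_{t,j}+\mathrm{out}(c_{t,j}).$$
Each $H_{t,j}$ is covered by a reachable marking, so it is a set. By Lemma 1, the ranks of $c_{t,1},c_{t,2},\dots$ strictly decrease, and so $j<|P|$. The types are the pairs $({}^\bullet t,H_{t,j})$.

A *block* is a factor $t\beta_1\cdots\beta_j$ of a run in which each $\beta_i$ leads from $c_{t,i}$ to $\mathrm{out}(c_{t,i})$. It leads from ${}^\bullet t$ to $H_{t,j}$.

Every factor that leads from a cluster $c$ to $\mathrm{out}(c)$ can be reordered in place into a block. To see this, keep its first transition $t$, and apply Lemma 2 to $c_{t,1},c_{t,2},\dots$ in turn. Once $H_{t,j}$ is dead, nothing is left over. In particular, this applies to $\sigma$ itself, with the cluster $\{p_{\rm in}\}$.

Among all blocks of all runs $\sim\sigma$, take a shortest block $\beta=t\beta_1\cdots\beta_j$ with more than $n/3$ of the occurrences. Since $n\ge3$, we have $j\ge1$. Now $t\beta_1\cdots\beta_{j-1}$ is a shorter block, and $\beta_j$ can be reordered into a shorter block. Each has at most $n/3$ occurrences, so $\beta$ has at most $2n/3$. ∎

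### 3.3 A criterion for exponential size

We use the following fact [12, Lemma 2.1]. There are $d_0$ and $\varepsilon>0$ such that, for every $n$, some $d_0$-regular multigraph on $n$ vertices has at least $\varepsilon|U|$ edges leaving each vertex set $U$ with $|U|\le n/2$. Delete loops and replace each edge by $\lceil3/\varepsilon\rceil$ copies. This gives multigraphs $G_n=(V,E)$ of bounded degree in which at least $3|U|$ edges leave each such set.

Fix $n\ge3$ and $\lambda\ge1$. Let $X$ be the set of *flows*, that is, maps $x:E\to\mathbb F_2^\lambda$ whose values sum to zero at every vertex. We will write flows as words, using the following data:

- for each $x\in X$, a word $w(x)$ of length $N$ whose $r$-th letter has the form $(r,\cdot)$, so that it *names* its position;
- a partition of the positions into *zones*;
- for each vertex, a position of its own, called its *anchor*.

A *reordering* of a word of length $N$ permutes its letters within each zone. For a set $I$ of positions, the *hybrid* $w(x,x',I)$ agrees with $w(x')$ on $I$ and with $w(x)$ elsewhere. The set $I$ *cuts* an edge if it contains the anchor of exactly one endpoint.

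**Definition 5 (Encoding).** These data form an *encoding* in a language $L$ if the following hold.

- **(E1)** Every $w(x)$ is in $L$.
- **(E2)** If swapping two adjacent letters of a reordering of $w(x)$ gives a word in $L$, then that word is a reordering of $w(x)$.
- **(E3)** If $L$ contains a reordering of $w(x,x',I)$, then $x$ and $x'$ agree on all edges cut by $I$.

**Lemma 4.** *Suppose there is an encoding in $L$ with $\lambda n\ge6(N+n)$. Let $W$ be a sound free-choice net with $L(W)\subseteq L$. Then $w(x)\in L(W)$ for at most a fraction $|W|^2/4^n$ of the flows $x$. In particular, $L(W)=L$ implies $|W|\ge2^n$.*

*Proof.* For each $x$ with $w(x)\in L(W)$, choose a run with this label. Apply Lemma 3, with $T_0$ the set of transitions whose label names an anchor. We obtain a run $\alpha\beta\gamma$.

Each swap of adjacent transitions either keeps the label or swaps two adjacent letters, and all intermediate labels are in $L$. By (E2), the label of $\alpha\beta\gamma$ is a reordering of $w(x)$.

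The *signature* of $x$ consists of the type, the set $I$ of positions named in $\beta$, and the length of the label of $\alpha$. There are at most $|W|^2\,2^N(N+1)\le|W|^2\,4^N$ signatures.

Let $x$ and $x'$ have the same signature, with runs $\alpha\beta\gamma$ and $\alpha'\beta'\gamma'$. Since the types agree, $\alpha\beta'\gamma$ is a run. Its label names each position once. The letters naming $I$ come from $w(x')$, and the others from $w(x)$. Each letter sits where it sat in the label of one of the two runs, and so lies in its own zone. The label is thus a reordering of $w(x,x',I)$. By (E3), $x$ and $x'$ agree on the set $C$ of edges cut by $I$.

It remains to count the flows with given values on $C$. Both sides of the cut have at least $n/3$ vertices, so $|C|\ge n$. Let $G_n-C$ have $q$ components. At least three edges leave each component, and all of them are in $C$, so $3q\le2|C|$.

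The binary cycle spaces of $G_n$ and $G_n-C$ have dimensions $|E|-n+1$ and $|E|-|C|-n+q$. These differ by at least $|C|/3\ge n/3$. A flow is a $\lambda$-tuple of elements of the cycle space, so each signature belongs to at most a fraction $2^{-\lambda n/3}$ of $X$. The total fraction is at most
$$|W|^2\,4^N\,2^{-\lambda n/3}\le|W|^2/4^n.$$
The last statement of the lemma follows from (E1). ∎

### 3.4 Non-local templates

**Proposition 2.** *Let $K$ be non-local. For every $n\ge3$, there is a specification $D_n$ over $K$ alone, with $O(n)$ activities and $O(n)$ constraints, and an encoding in $L(D_n)$ with $N=O(n)$ and $\lambda n\ge6(N+n)$.*

*Proof.* We use $K$ in two ways: to compare bits at distant positions, and to forbid harmful changes of order.

*Step 1: a minimal witness.* Let $k=|S|$. As $K$ is not $k$-local, there are $f,g,h\in\Gamma^k$ for which the following holds. Writing $R(u,v)$ for $fugvh\in K$, some words with $|u_0|=|u_1|$ and $|v_0|=|v_1|$ satisfy
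$$R(u_0,v_0),\qquad R(u_1,v_1),\qquad\neg R(u_0,v_1).$$
Call the ordered pair $((u_0,v_0),(u_1,v_1))$ a *witness*. Choose one that minimizes the Hamming distance between $u_0v_0$ and $u_1v_1$. Clearly $u_0\ne u_1$ and $v_0\ne v_1$.

A *mixture* is a pair $(u,v)$ that agrees at each position with $(u_0,v_0)$ or with $(u_1,v_1)$. We claim:
$$\text{a mixture that satisfies }R\text{ equals }(u_a,v_b)\text{ for some bits }a\ge b. \tag{2}$$

Let $(u,v)$ be such a mixture, different from $(u_0,v_0)$ and $(u_1,v_1)$. It is strictly closer to each of them than they are to each other. So neither $((u_0,v_0),(u,v))$ nor $((u,v),(u_1,v_1))$ is a witness. This gives $R(u_0,v)$ and $R(u,v_1)$, and therefore $((u_0,v),(u,v_1))$ is a witness. Its distance is below the minimum unless $u=u_1$ and $v=v_0$. This proves (2).

*Step 2: frames.* Two of the $k+1$ prefixes of $f$ have the same image in $S$. Repeating the factor between them lengthens $f$ without changing $\eta(f)$. The same holds for $g$ and $h$.

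Let $B$ be a multiple of $k!$ with $B\ge|u_0|,|v_0|$. For $j\ge0$, choose words $f^{(j)},g^{(j)},h^{(j)}$ of length $k+jB$ with the same images as $f,g,h$.

Number the vertices of $G_n$ by $i=0,\dots,n-1$ and its edges by $e=0,\dots,n'-1$. The *frame* of $(i,e)$ is
$$f^{(i)}\;\square\;g^{(n-1-i+e)}\;\square\;h^{(n'-1-e)},$$
with holes of lengths $|u_0|$ and $|v_0|$. Filling the holes with $u$ and $v$ gives a word in $K$ exactly when $R(u,v)$ holds. All frames have the same length,
$$N=|fu_0gv_0h|+(n+n'-2)B.$$

The first hole starts after $k+iB$ positions. We call it the *window* of $i$. The second starts after $2k+|u_0|+(n-1+e)B$ positions, independently of $i$. We call it the window of $e$. All these windows are disjoint.

In each vertex window, fix a *key* position where $u_0$ and $u_1$ differ. In each edge window, fix one where $v_0$ and $v_1$ differ. The anchor of a vertex is the key of its window. We have $N\le c_0n$ for an integer $c_0$ that depends only on $K$. Put $\lambda=6(c_0+1)$.

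*Step 3: activities and consistency constraints.* The activities are the pairs $(r,z)$, where $r$ is a position and $z$ is:

- an assignment of values in $\mathbb F_2^\lambda$ to the edges at $i$, if $r$ is in the window of a vertex $i$;
- a value in $\mathbb F_2^\lambda$, if $r$ is in the window of an edge;
- a dummy value, otherwise.

There are $O(n)$ activities. The $r$-th letter of $w(x)$ carries the corresponding part of $x$.

Add a constraint for each vertex $i$, each edge $e$ at $i$, each coordinate $l\le\lambda$ and each $\epsilon\in\mathbb F_2$. It colours $(r,z)$ with:

- the corresponding letter of $u_{z(e)_l+\epsilon}$, if $r$ is in the window of $i$;
- the corresponding letter of $v_{z_l+\epsilon}$, if $r$ is in the window of $e$;
- the $r$-th letter of the frame of $(i,e)$, otherwise.

There are $O(n)$ of these constraints. Each colours $w(x)$ as a frame filled with $(u_0,v_0)$ or $(u_1,v_1)$, so $w(x)$ satisfies them.

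*Step 4: order constraints.* Call $r<N$ *soft* if swapping positions $r$ and $r+1$ preserves membership in $K$ for all words of length $N$. Cut the positions after every $r$ that is not soft, and take the resulting intervals as zones. Soft swaps generate all permutations within zones, so reorderings preserve membership in $K$.

Let $r$ and $r'$ lie in consecutive zones. The transposition $(r\ r')$ is conjugate, by a permutation within zones, to the non-soft swap at their boundary. So some $y\in K$ of length $N$ leaves $K$ when positions $r$ and $r'$ are exchanged. For each such pair, add a constraint that colours every activity $(j,z)$ with the $j$-th letter of $y$. Every $w(x)$ satisfies it.

We count these constraints. Whether $r$ is soft depends only on $S_{r-1}$ and $S_{N-r-1}$. By (1), for $\rho<r<N-\rho$ it depends only on $r$ modulo $\rho$. If all these $r$ are soft, one zone contains all but at most $2\rho$ positions. Otherwise, every zone has at most $2\rho$ positions. In both cases there are at most $2\rho N=O(n)$ pairs.

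*Step 5: the conditions of an encoding.* We have checked (E1). Since every constraint is an instance of $K$, reorderings also preserve membership in $L(D_n)$.

For (E2), a swap inside a zone gives a reordering. A swap across a boundary exchanges letters that name positions $r$ and $r'$ of consecutive zones. The result is a reordering of the word obtained from $w(x)$ by exchanging positions $r$ and $r'$. It violates the order constraint of this pair.

For (E3), the hybrid itself is in $L(D_n)$. Let $z_i$ and $z_e$ be the values that it carries at the keys of a vertex $i$ and of an edge $e$ at $i$. The constraint for $(i,e,l,\epsilon)$ colours the hybrid as a frame filled with a mixture. By (2), this mixture is $(u_a,v_b)$ with $a\ge b$. Reading the keys gives
$$a=z_i(e)_l+\epsilon,\qquad b=(z_e)_l+\epsilon .$$
As $a\ge b$ holds for both values of $\epsilon$ and all $l$, we get $z_i(e)=z_e$. If $I$ cuts $e$, one endpoint carries $x(e)$ and the other carries $x'(e)$. Both equal $z_e$. ∎

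*Proof of Theorem 1.* Part (i) is Proposition 1. For (ii), the trimmed product automaton gives a net of size $2^{O(n)}$. The specification $D_n$ is satisfiable by (E1), has $O(n)$ activities and constraints, and requires size at least $2^n$ by Lemma 4.

By the lengthening in Step 2, a failure of $|S|$-locality yields a failure of $k$-locality for arbitrarily large $k$. So $K$ is local exactly when it is $|S|$-local. This is a finite test, because the pairs $(\eta(u),\eta(u'))$ with $|u|=|u'|$ form the submonoid of $S\times S$ generated by $S_1\times S_1$. ∎

Non-empty parameter sets, as required in [3], do not affect the lower bound. One may add a fresh activity to every parameter, since (E1)–(E3) concern only words without it.

Lemma 4 also applies to nets that reproduce only part of the behaviour, as a process discovery algorithm might return.

**Corollary 1.** *For a non-local template, $D_n$ has a non-empty log of model traces of length $O(n)$ with the following property. A sound free-choice net $W$ that allows no violation of $D_n$ accepts at most a fraction $|W|^2/4^n$ of the log.*

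*Proof.* Take the words $w(x)$, which are distinct for distinct flows. ∎

## 4 Applications and limits

We first classify the standard templates. We then show that the lower bound needs both soundness and free choice.

### 4.1 The Declare catalogue

A colour is *neutral* for a template if inserting or deleting it never changes membership. For most Declare templates, the colour of the activities outside all parameters is neutral.

**Corollary 2.** *A non-empty template with a neutral colour is local if and only if it equals $\Delta^*$ for some $\Delta\subseteq\Gamma$.*

*Proof.* The language $\Delta^*$ is 1-local. Conversely, let $K$ be local. Padding with the neutral colour shows that $uv,u'v'\in K$ implies $uv'\in K$, for words of any lengths.

Take any $w\in K$. The factorizations $\varepsilon\cdot w$ and $w\cdot\varepsilon$ show that the empty word $\varepsilon$ is in $K$. Combining with $\varepsilon\cdot\varepsilon$ shows that $K$ is closed under prefixes and suffixes. Combining $w\cdot\varepsilon$ with $\varepsilon\cdot w'$ shows closure under concatenation. So $K=\Delta^*$, where $\Delta=K\cap\Gamma$. ∎

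A template that only restricts the first event, the last event and adjacent pairs, by a conjunction of conditions, is 1-local. We obtain the following classification.

| Branched templates | Worst-case size of a sound free-choice net |
|---|---|
| Init, End, Absence (no occurrence), ChainResponse, ChainPrecedence, ChainSuccession, NotChainSuccession | Polynomial, in any combination |
| AtLeastOne, AtMostOne, RespondedExistence, CoExistence, Response, Precedence, Succession, the Alternate templates, NotCoExistence, NotSuccession | $2^{\Theta(n)}$, for each one alone |

Without branching, locality is no longer the dividing line. For example, unbranched AtMostOne constraints need only one parallel branch per activity. Several central templates nevertheless stay exponential.

**Theorem 2.** *The worst-case size of an equivalent sound free-choice net is $2^{\Theta(n)}$ even for unbranched specifications over any one of Precedence, AltPrec, Response, AlternateResponse, RespondedExistence, NotCoExistence and NotSuccession.*

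*Proof.* Use one position for each edge of $G_n$, followed by one position for each vertex, which is its anchor. The activities $(e,z)$ and $(i,z)$ carry values as in Step 3 above. Put all positions in one zone, so that (E2) is trivial. Since $N=O(n)$, a constant $\lambda$ meets the requirement of Lemma 4.

For each activity $(i,z)$ and each edge $e$ at $i$, require that an occurrence of $(i,z)$ be accompanied by $(e,z(e))$. Precedence and AltPrec require this activity earlier, and RespondedExistence requires it anywhere. Response and AlternateResponse require it later, so for them we list the vertices first.

With NotCoExistence, instead forbid $(i,z)$ together with each $(e,z')$ such that $z'\ne z(e)$. Two NotSuccession constraints, one for each order, have the same effect.

In every case there are $O(n)$ activities and constraints, and (E1) holds. In a model trace that names each position once, both endpoints of an edge agree with the value of that edge. This gives (E3), and Lemma 4 applies. The product automaton gives the upper bound. ∎

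### 4.2 Dropping free choice

A net without free choice can store the state of each constraint separately. The difficulty is soundness: an activity that every constraint allows may still make it impossible to satisfy them all. We let the net silently rehearse a complete continuation before it performs an activity.

**Theorem 3.** *Over any fixed repertoire, every satisfiable specification with $n\ge1$ constraints and a non-empty alphabet $\Sigma$ has an equivalent safe and sound Workflow net of size $O(n|\Sigma|)$. The net uses silent transitions, and each activity labels at most one transition.*

*Proof.* Constraint $j$ has a complete deterministic automaton with $O(1)$ states and transition function $\delta_j$. Give it two *registers*, $r_j$ and $r'_j$. Each consists of one place per state, exactly one of which is marked. A single control token moves between places that include *home*, *try*, *ready* and *abort*. There is also a place $\mathit{cand}_a$ for each activity $a$.

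A *sweep* is a chain of $n$ silent steps through fresh control places. Step $j$ has one transition for each pair of values of $(r_j,r'_j)$. That transition updates the two registers and passes the control token on or diverts it. A sweep has $O(n)$ nodes and never blocks.

An initial transition sets all registers to the initial states and marks *home*. The net then has the following moves. Everything is silent except the transition named in move 5.

1. From *home*, choose $a$ and mark $\mathit{cand}_a$. Sweep $r'_j:=\delta_j(r_j,a)$ and go to *try*.
2. From *try*, choose $b$. Sweep $r'_j:=\delta_j(r'_j,b)$ and return to *try*.
3. From *try*, enter a sweep that leads to *ready* if all $r'_j$ are accepting, and to *abort* otherwise.
4. From *try* or *ready*, go to *abort*. From *abort*, remove the token of $\mathit{cand}_a$ and go *home*.
5. The transition labelled $a$ consumes *ready* and $\mathit{cand}_a$. Then sweep $r_j:=\delta_j(r_j,a)$ and go *home*.
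6. From *home*, enter a sweep that returns *home* if some $r_j$ is not accepting. Otherwise, a last sweep empties the registers and marks $p_{\rm out}$.

The net is safe and has $O(|\Sigma|)$ sweeps. Suppose the control token is at *home* after the visible word $w$. Then the registers $r_j$ hold the states reached on $w$. An activity $a$ can be performed next exactly when $wa$ is a prefix of a model trace. The net can end silently exactly when $w$ is a model trace. Hence its language is $L(D)$.

By satisfiability and induction, $w$ is always a prefix of a model trace. From every reachable marking, silent steps lead to *home* or to the end. So the net can always complete, and it then leaves no other token.

Finally, delete the transitions that never fire and the places that are never marked. Every remaining node takes part in a run. Following tokens backwards and forwards in that run puts it on a path from $p_{\rm in}$ to $p_{\rm out}$. The result is a sound Workflow net. ∎

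One may instead keep free choice and give up soundness. Insert a silent transition and a fresh place on every place-to-transition arc of this net. The result is free-choice and has size $O(n|\Sigma|)$. It has the same language, because in a run each inserted step can be postponed until its token is needed.

### 4.3 The cost in silent steps

A rehearsal may be very long. Say that a net has *delay* at most $\delta$ if every word of its language labels some run with at most $\delta$ consecutive silent transitions. A net without silent transitions has delay 0.

**Theorem 4.** *Suppose that every satisfiable branched specification over AtMostOne, End and AltPrec has an equivalent sound Workflow net, not necessarily safe or free-choice, whose size and delay are bounded by a fixed polynomial in the number of activities and constraints. Then PSPACE ⊆ NP/poly, and so the polynomial hierarchy collapses [20].*

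*Proof.* Fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. For input length $n$, build the usual safe net of polynomial size. It has a source place, $n$ loading places, a place for each cell and symbol, and a place for each head position and state. Its transitions are as follows.

- The transition *start* empties the source, marks the blank cells beyond the input, and marks the first loading place.
- The transition $\mathit{load}_{j,b}$ writes the bit $b$ into cell $j$ and passes the loading token on. For $j=n$, it marks the initial head position and state instead.
- A move transition consumes a head token and the token of the scanned cell, and produces their successors.
- An accepting transition consumes a head token in the accepting state.

Apply the three spells, with the transitions as activities. The specification $D'_n$ has AtMostOne on *start*, End on the accepting transitions, and AltPrec$({}^\bullet p,p^\bullet)$ for each place $p$ other than the source.

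The net need not be sound, but the relevant argument of [3] uses only safety. After a firing sequence, $p$ is marked exactly when a transition of ${}^\bullet p$ has occurred and none of $p^\bullet$ has occurred later. By induction, the AtMostOne and AltPrec constraints therefore define the firing sequences. So the word
$$\mathit{start}\ \mathit{load}_{1,b_1}\cdots\mathit{load}_{n,b_n}$$
is a prefix of a model trace exactly when the machine accepts $b_1\cdots b_n$.

If $D'_n$ is unsatisfiable, the advice says to reject. Otherwise, the advice is an equivalent sound net of polynomial size and delay $\delta$. Guess a firing sequence of length at most $(n+1)(\delta+1)$ labelled with the word above. If the machine accepts, such a sequence exists by the bound on the delay. Conversely, soundness extends any such sequence to a run, so the word is a prefix of a model trace. This is an NP/poly algorithm. ∎

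## 5 Related work

Prescher et al. [17] derive Petri nets from Declare through finite automata, and De Giacomo et al. [9] use automata to obtain models in an extension of BPMN. De Smedt et al. [11] represent individual templates by fragments with reset and inhibitor arcs. Cosma et al. [7] translate DCR graphs into safe nets. These works supply constructions, while Theorem 1 bounds all translations into sound free-choice nets. Theorem 3 complements the linear translation of Barbaro et al. [3], whose encoding of places we reuse in Theorem 4.

Section 3.2 rests on known structure theory. Safety of sound free-choice nets is classical. Lemma 1(iii) and the markings $H_{t,j}$ are net versions of the decomposition of sound deterministic negotiations by Esparza, Muscholl and Walukiewicz [13]. The proofs of Lemmas 1 and 2 draw on the conflict pairs and the expediting of transitions in van der Aalst's work on lucency [2]. We use this structure to obtain size lower bounds.

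Exchanging balanced parts of derivations is a standard way to bound the size of grammars [15] and of decomposable circuits [5]. Parity constraints on well-connected graphs are known to be hard for such circuits [6]. The closest result in spirit is by Berkholz, Mengel and Wilhelm [4], who characterize the finite-domain constraint languages that compile into small circuits of this kind. Their constraints speak about assignments, whereas a template can depend on order, and a concurrent net can change that order. Proposition 2 deals with this for an arbitrary non-local template, using only further instances of that template.

Locality is a length-preserving variant, with fixed ends, of the suffix substitution property of strictly local languages [18]. Theorem 4 follows the usual pattern of conditional bounds in knowledge compilation [8]. Schwanen et al. [19] show that reachability and alignments remain PSPACE-complete on safe and sound Workflow nets.

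## 6 Conclusion and future work

We determined which branched repertoires are exponentially more compact than sound free-choice Workflow nets. They are exactly those that contain a non-local template, and no intermediate growth occurs. General safe and sound nets avoid the blow-up, but in the worst case they need superpolynomially long silent computations to do so, unless the polynomial hierarchy collapses.

Three questions remain open. The first is a classification of all unbranched repertoires, where concurrency does help and Theorem 2 covers only specific templates. The second is which repertoires admit sound nets of polynomial size and polynomial delay. The third is whether inclusive gateways or cancellation regions move the boundary of Theorem 1.
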